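# Spurious Likelihood Modes and Their Removal via a Single Negative Label for Positive-Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-averaged transfer learning for positive-unlabeled (PU) data asks each incompletely labeled domain to maximize a non-concave likelihood and to report only the coefficients. We study how many modes these likelihoods have when the logistic model, with an intercept and $d$ covariates, is correct. If the covariate density is bounded above and below on a convex body, the expected number of spurious PU modes exceeding any fixed depth has the same order as the expected number of vertices of the convex hull of $n$ random points. This order is $n^{(d-1)/(d+1)}$ for a ball and $(\log n)^{d-1}$ for a cube. A single labeled negative removes all of them: with probability tending to one, the semi-supervised likelihood has exactly one stationary point in the entire parameter space. One fictitious negative at the sample mean has the same effect for every bounded nondegenerate covariate distribution, and it moves the consistent estimator by only $O_p(1/n)$. For smooth bodies, we also find the exact order of the smallest weight that this fictitious observation can carry.

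## 1 Introduction

Many classification problems supply a list of confirmed positives and a pool of cases whose status is unknown. Records of loan defaults, diagnosed patients and sightings of a species are of this kind. Ward et al. (2009) derived a logistic likelihood for such PU data under case-control sampling. Its coefficients keep their usual meaning, but the log-likelihood is not concave.

Existing work handles this difficulty in three ways. The first is algorithmic. Song and Raskutti (2020) proved that an accelerated EM algorithm converges to a stationary point, and that stationary points near the truth are accurate. The second restricts the parameter to a compact set. Song et al. (2020, Proposition 6) showed that the likelihood then has a unique stationary point with high probability, and Mei et al. (2018) developed a general theory of this type. The third substitutes a convex loss (du Plessis et al., 2015), at a cost in efficiency that Song et al. (2020) quantified. None of these results counts the modes outside the restricted region. The closest result of that kind known to us is due to Reeds (1985), who proved that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$.

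Our question comes from the TLMA-PU method of Liu, Liao and Fang (2025), which averages coefficients reported by fully labeled, semi-supervised and PU domains. Their theory assumes that every reported maximizer is consistent. They also treat semi-supervised and PU domains as different types. Yet the first likelihood reduces to the second when no negative is labeled, and a few negatives add no information to first order. It is natural to ask whether the two types differ in a way that first-order theory cannot see. How many modes does each likelihood have, and how many negative labels separate one behavior from the other?

We answer these questions in fixed dimension. The contributions are as follows.

- **Exact Order of the Number of Modes:** For every convex support, the expected number of spurious PU modes exceeding a fixed depth has the order of the vertex count of a random polytope. Unlike the Cauchy count, it diverges as soon as there are two covariates.
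- **Uniqueness from One Negative:** One labeled negative, real or fictitious, leaves a single stationary point. No restriction on the parameter is needed.
- **Sharp Thresholds:** For smooth supports, the PU likelihood has a unique stationary point up to radius of order $\rho_n=(n/\log n)^{2/(d+1)}$, and no further. The weight that a fictitious negative needs is of order $(\log n)/\rho_n$.

Section 2 sets out the likelihoods and defines spurious modes. Section 3 gives the counting and uniqueness theorems. Section 4 derives the thresholds and returns to model averaging, and Section 5 concludes. The proofs are collected in the Supplement Material.

## 2 Likelihoods and the Anchoring Approach

### 2.1 Model Setup

We consider one domain at a time. Let $u\in\mathbb R^d$ have distribution $P$, let $x=(1,u^\top)^\top$, and let $\sigma(t)=e^t/(1+e^t)$. We identify $\beta\in\mathbb R^{d+1}$ with the affine function $\eta(u)=x^\top\beta$ and write $\eta_i=\eta(u_i)$. The true label satisfies
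$$
\Pr(y=1\mid u)=q(u)=\sigma(\eta^*(u)),\qquad \eta^*(u)=x^\top\beta^*.
$$
The class proportions $\pi_1=\int q\,dP$ and $\pi_0=1-\pi_1$ are known.

There are three independent i.i.d. samples. The set $\mathcal U$ contains $n_U$ unlabeled draws from $P$, the set $\mathcal P$ contains $n_+$ positives, and the set $\mathcal N$ contains $n_-$ negatives. Put
$$
n=n_U+n_+,\qquad b=\frac{n_+}{\pi_1n_U},\qquad b_0=\frac{n_-}{\pi_0n_U}.
$$
In the semi-supervised likelihood used by Liu et al. (2025), one has $h_1=b/(1+b)$, $h_0=b_0/(1+b_0)$ and $e^{\hat\nu}=(1+b)/(1+b_0)$. Up to a constant, it therefore equals
$$
L^{\rm SS}(\beta)=\sum_{\mathcal P}\log\sigma(\eta_i)+\sum_{\mathcal N}\log\{1-\sigma(\eta_i)\}
-\sum_{\mathcal U\cup\mathcal P\cup\mathcal N}\log\bigl[1+b\sigma(\eta_i)+b_0\{1-\sigma(\eta_i)\}\bigr].
$$
The case $n_-=0$ is the PU likelihood. With $z_i=1$ on $\mathcal P$ and $z_i=0$ on $\mathcal U$, we normalize it as
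$$
L(\beta)=\sum_{i=1}^n\ell_{z_i}(\eta_i),\qquad
\ell_1(t)=\log\frac{(1+b)\sigma(t)}{1+b\sigma(t)},\qquad
\ell_0(t)=\log\frac{1+b}{1+b\sigma(t)}.
$$

### 2.2 Spurious Modes and the Anchored Likelihood

Call $\beta$ and $\beta'$ *$\varepsilon$-separated* if every continuous path between them contains a point at which
$$
L\le\min\{L(\beta),L(\beta')\}-\varepsilon.
$$
Let $N_n(\varepsilon)$ be the largest size of a pairwise $\varepsilon$-separated set, minus one. This is the number of *spurious modes of depth at least $\varepsilon$*. The notion of depth is that of topological persistence (Edelsbrunner et al., 2002). It also counts modes whose summit lies at infinity.

For a PU sample, let $\bar u$ be the mean of the unlabeled covariates. We define the *anchored likelihood*
$$
L_\lambda(\beta)=L(\beta)+\lambda\log\{1-\sigma(\eta(\bar u))\}.
$$
It adds one fictitious negative of weight $\lambda$ at $\bar u$. Pseudo-observations are a familiar way of keeping logistic estimates finite (Clogg et al., 1991). Here they serve to remove stationary points.

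**Remark 2.1.** As the intercept tends to $+\infty$, $L$ tends to zero, so the PU likelihood has a plateau. On this plateau, a steep function $\eta$ can be moderate on a small cap of the support and very large elsewhere. Then $L$ depends essentially on the few observations in that cap, whose labels may favor $\eta$ by chance. A negative in the interior of the support charges such a fit in proportion to its steepness.

## 3 Asymptotic Properties

Throughout, $d$, $P$ and $\beta^*$ are fixed and $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\varepsilon$ and may change between occurrences. Let $S$ be the convex hull of the support of $P$.

### 3.1 Number of Modes under PU Labeling

**Condition 1.** The support of $P$ is bounded and is not contained in a hyperplane. The ratio $n_+/n_U$ stays in a compact subset of $(0,\infty)$, and $n_-=O(n)$.

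**Condition 2.** $P$ has a density that is bounded away from zero and infinity on $S$.

**Condition 3.** $d\ge2$, and the boundary $\partial S$ is of class $C^2$ with positive Gaussian curvature.

Condition 1 corresponds to the bounds on the covariates and on $\log b$ in Liu et al. (2025). It allows discrete covariates. Condition 2 permits any convex body. Condition 3 is needed only in Theorems 3.2 and 4.1.

Let $V_n$ be the expected number of vertices of the convex hull of $n$ independent uniform points in $S$. It has order $(\log n)^{d-1}$ for polytopes, has order $n^{(d-1)/(d+1)}$ under Condition 3, and always lies between these orders (Bárány and Larman, 1988).

**Theorem 3.1.** *Under Conditions 1 and 2, for all large $n$ and all $0<\varepsilon\le cn$,*
$$
c\,e^{-C\varepsilon}\,V_n\ \le\ \mathbb E N_n(\varepsilon)\ \le\ C(1+\varepsilon^{-C})\,e^{-c\varepsilon}\,V_n .
$$
*The lower bound is witnessed by finite local maxima with negative definite Hessian. Each of them satisfies $P\{u:\eta(u)\le t\}\le C(1+\varepsilon)t^d/n$ for all $t\ge1$.*

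Thus $\mathbb EN_n(\varepsilon)\asymp V_n$ for every fixed $\varepsilon>0$. With one covariate the order is constant, as in Reeds' theorem. With two or more, additional data create additional modes. The last assertion shows that these modes classify almost the whole population as positive.

**Theorem 3.2.** *Under Conditions 1–3, for fixed $\varepsilon>0$, both $N_n(\varepsilon)/n^{(d-1)/(d+1)}$ and its reciprocal are $O_p(1)$. Moreover, with probability tending to one,*
$$
N_n(c\log n)\ge n^{c}\qquad\text{and}\qquad N_n(C\log n)=0 .
$$

Theorem 3.2 shows that the order in Theorem 3.1 describes typical samples. It also shows that the deepest spurious mode has depth of exact order $\log n$.

### 3.2 Uniqueness under a Single Negative Label

Let $\hat\beta$ denote the consistent stationary point of $L$, whose existence is recalled in Lemma 1.

**Theorem 3.3.** *Assume Condition 1, and let $\tilde L$ be one of the following:*

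- *(a) $L^{\rm SS}$ with $n_-\ge1$, where either $P(\partial S)=0$ or $n_-\to\infty$;*
- *(b) $L_\lambda$ with any fixed $\lambda>0$.*

*With probability tending to one, $\tilde L$ has compact superlevel sets and exactly one stationary point $\tilde\beta$ in $\mathbb R^{d+1}$, which is its global maximizer. Moreover, $\tilde\beta-\beta^*=O_p(n^{-1/2})$. In case (b), $\tilde\beta-\hat\beta=O_p(n^{-1})$.*

Condition 2 implies $P(\partial S)=0$. Hence the change from many modes to one occurs between $n_-=0$ and $n_-=1$. Part (b) shows that the negative need not be real. It requires no density, and the anchored estimator has the same first-order distribution as $\hat\beta$.

**Remark 3.1.** The intercept matters. If it is omitted and the origin is interior to $S$, the plateau disappears. The second case in the proof of Theorem 3.3 then covers every direction, and $L$ itself has a unique stationary point with probability tending to one.

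## 4 Sharp Thresholds and Transfer Learning by Model Averaging

Spurious modes can be excluded by restricting the parameter or by anchoring. We now determine how much of either remedy is necessary. Recall that $\rho_n=(n/\log n)^{2/(d+1)}$, and put
$$
\lambda_n^*=\frac{\log n}{\rho_n}=\frac{(\log n)^{(d+3)/(d+1)}}{n^{2/(d+1)}} .
$$

**Theorem 4.1.** *Under Conditions 1–3, each of the following holds with probability tending to one.*

- *(i) Every stationary point of $L$ other than $\hat\beta$ satisfies $\|\beta\|\ge c\rho_n$ and $L(\beta)\le C\log n$. The ball $\|\beta\|\le C\rho_n$ contains at least $n^c$ strict local maxima.*
- *(ii) If $0\le\lambda\le c\lambda_n^*$, then $L_\lambda$ has at least $n^c$ strict local maxima.*
- *(iii) If $C\lambda_n^*\le\lambda=o(n)$, then $L_\lambda$ has exactly one stationary point.*

Part (i) shows that the compact search region of Song et al. (2020) cannot be dispensed with, and it gives the largest order to which that region can grow. Parts (ii) and (iii) show that a vanishing fraction of one label is enough, and they identify that fraction up to a constant.

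**Remark 4.1.** Under these conditions the spurious modes are low. The intercept-only fit $\eta\equiv\operatorname{logit}\pi_1$ has $L\ge cn$, by (S14) below. An ascent algorithm started there, as in Song and Raskutti (2020), therefore avoids them. Anchoring removes the dependence on the starting value, and by Theorem 3.3 it does so under Condition 1 alone.

We finally apply anchoring to TLMA-PU. Split the positives and the unlabeled observations of the target, each as evenly as possible, into a fixed number $K\ge2$ of folds. Let $L_{[l]}$ be the part of $L$ coming from fold $l$. Let $\tilde\beta$ and $\tilde\beta_{-l}$ be arbitrary stationary points of the anchored likelihood with $\lambda=1$, computed from all target data and without fold $l$, respectively. Given source vectors $\hat\beta^{(1)},\dots,\hat\beta^{(M)}$, the criterion of Liu et al. (2025) becomes
$$
CV(w)=-\frac1n\sum_{l=1}^K L_{[l]}(\beta_l(w)),\qquad
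\beta_l(w)=w_0\tilde\beta_{-l}+\sum_{m=1}^Mw_m\hat\beta^{(m)},
$$
with $w$ in the simplex. Call $w$ stationary if no feasible directional derivative of $CV$ at $w$ is negative.

**Theorem 4.2.** *Suppose the target satisfies Condition 1 and $\max_m\|\hat\beta^{(m)}\|=O_p(1)$. Then, for any sequence $M$ and uniformly over all stationary $w$,*
$$
\Bigl\|w_0\tilde\beta+\sum_{m=1}^Mw_m\hat\beta^{(m)}-\beta^*\Bigr\|=O_p(n^{-1/2}).
$$

For fixed $M$, the condition on the sources holds if each of them reports any stationary point under the hypotheses of Theorem 3.3. In that case no stage of the procedure needs a global optimizer.

## 5 Conclusion

PU and semi-supervised likelihoods differ qualitatively, and the difference appears with the first negative label. Without it, the number of spurious modes follows the vertex count of a random polytope. With it, one stationary point remains. A PU domain can obtain the same guarantee from its own sample mean.

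Several questions remain open. Our upper bound diverges as $\varepsilon\to0$, so it does not bound the number of arbitrarily shallow maxima of $L$. The constants are not explicit, and we report no numerical study of the sample sizes at which the modes become visible. Misspecified models, unbounded covariates and growing dimension are not covered.

## Supplement Material

Write $\Delta=\beta-\beta^*$, $\delta=\eta-\eta^*$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. As in the analyses on bounded sets cited in Section 1, we use the radial derivative
$$
\Psi(\Delta)=\Delta^\top\nabla L(\beta)=\sum_{i=1}^n\ell'_{z_i}(\eta_i)\,\delta_i .
$$
Its analogue for $\tilde L$ is $\tilde\Psi$. A point with $\tilde\Psi<0$ is not stationary. With $s(t)=1/\{1+(1+b)e^t\}$, we have
$$
\ell_1'=s,\qquad \ell_0'=-b\sigma s,\qquad
\mathbb E\sum_{i=1}^n f_{z_i}(u_i)=n_U\int(f_0+bqf_1)\,dP. \tag{S1}
$$
The function $\ell_1$ is concave and increasing, with $-e^{-t}\le\ell_1(t)<0$. The function $\ell_0$ is decreasing, with $0<\ell_0(t)\le Ce^{-t_+}$. The function $\eta^*$ is bounded on $S$.

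### S.1 Bounded Parameter Sets

The following lemma is essentially known. We include it for our sampling scheme.

**Lemma 1.** *Assume Condition 1. Let $\tilde L$ be $L^{\rm SS}$, or $L_\lambda$ with $0\le\lambda=o(n)$. There is $r_0>0$ such that, for each fixed $R>r_0$, with probability at least $1-Ce^{-cn}$,*
$$
\nabla^2\tilde L\preceq-cnI\quad\text{for }\|\Delta\|\le r_0,\qquad
\tilde\Psi\le-cn\quad\text{for }r_0\le\|\Delta\|\le R.
$$
*On this event the ball $\|\Delta\|\le R$ contains exactly one stationary point, and its distance from $\beta^*$ is at most $C\|\nabla\tilde L(\beta^*)\|/n$.*

*Proof.* Differentiation gives, with $\sigma=\sigma(\eta)$,
$$
\mathbb E\nabla L^{\rm SS}(\beta)=n_U\int(q-\sigma)\,\frac{b(1-\sigma)+b_0\sigma+bb_0}{1+b\sigma+b_0(1-\sigma)}\,x\,dP. \tag{S2}
$$
The fraction is bounded away from zero on bounded parameter sets. Hence the expected radial derivative is at most $-cn\|\Delta\|^2$ there, and the expected Hessian is at most $-cnI$ near $\beta^*$.

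The summands have bounded derivatives up to order three. Hoeffding's inequality on a finite net therefore transfers both bounds to the sample, in the stated regions. The case $b_0=0$ covers $L$, and the anchor changes the first two derivatives by $o(n)$. Since $\tilde\Psi<0$ on $\|\Delta\|=r_0$, the maximum over that ball is interior. Strong concavity gives the remaining claims. ∎

### S.2 Proof of Theorem 3.3

**Lemma 2.** *Under Condition 1, for every $R\ge1$,*
$$
\Pr\bigl\{\Psi(\Delta)>\|\Delta\|^{1/2}\text{ for some }\|\Delta\|\ge R\bigr\}\le C/R .
$$

*Proof. Step 1: independent labels.* Put $p(t)=b\sigma(t)/\{1+b\sigma(t)\}$ and $\omega=1-\sigma$, so that $\ell_z'=(z-p)\omega$. First let the $u_i$ be any finite list of points of $S$, and let the $z_i$ be independent Bernoulli variables with means $p_i=p(\eta_i^*)\ge p_{\min}>0$.

Partition $\mathbb R^{d+1}$ into congruent cubes so small that $\delta(u)$ varies by at most one over a cube, for every $u\in S$. Fix a cube $Q$, and mark values at its center by a superscript $0$.

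Choose a large constant $A$. If $\delta_i^0<-A$, then $\ell'_{z_i}(\eta_i)\delta_i\le p_{\min}/2-z_i$ throughout $Q$. Since $\mathbb E\exp(p_{\min}/2-z_i)\le1$, the supremum over $Q$ of the sum of these terms exceeds $t$ with probability at most $e^{-t}$.

For the other indices, $\delta_i\ge-A-1$ on $Q$. Therefore
$$
\{p(\eta_i)-p_i\}\delta_i\ge c\min(|\delta_i|,1)|\delta_i|\ge c\,\omega(\eta_i)\delta_i^2 .
$$
Also $|\omega'|\le\omega$, so $\omega(\eta_i)/\omega(\eta_i^0)\in[1/e,e]$. Summing over these indices only, define
$$
Z(\Delta)=\sum(z_i-p_i)\omega(\eta_i)x_i,\qquad G=\sum\omega(\eta_i^0)^2x_ix_i^\top .
$$
Their contribution to $\Psi$ is at most
$$
\Delta^\top Z(\Delta)-c\Delta^\top G\Delta\le C\|G^{-1/2}Z(\Delta)\|^2 .
$$
The inverse is taken on the range of $G$, which contains $Z(\Delta)$.

At every point of $Q$, the vector $G^{-1/2}Z$ and each of its first partial derivatives have the form $\sum(z_i-p_i)v_i$, with nonrandom $v_i$ and $\sum\|v_i\|^2\le C$. By Hoeffding's inequality, each of their moments is bounded by a constant. Morrey's inequality states that, for $\nu>d+1$,
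$$
\sup_Q\|f\|^\nu\le C_\nu\int_Q(\|f\|^\nu+\|\nabla f\|^\nu).
$$
It follows that $\Pr(\sup_Q\Psi>t)\le C_\nu t^{-\nu}$ for all large $\nu$ and all $t>0$, uniformly in $Q$ and in the list of points. Summing over cubes proves the lemma in this model, even with $\|\Delta\|^{1/2}/2$ in place of $\|\Delta\|^{1/2}$.

*Step 2: fixed sample sizes.* We use a standard Poissonization device. Assign every observation to one of two halves by a fair coin. If $T,T'$ are independent Poisson variables with mean $m/2$, Stirling's formula gives
$$
\Pr\{\mathrm{Bin}(m,\tfrac12)=j\}=\frac{\Pr(T=j)\Pr(T'=m-j)}{\Pr(T+T'=m)}\le C\Pr(T=j).
$$
So the law of each half is at most $C^2$ times the law with independent Poisson sample sizes. Under the latter law, given the pooled covariates, the labels are independent with odds $bq(u_i)$. Step 1 thus applies to each half, and $\Psi$ is the sum of the two contributions. ∎

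*Proof of Theorem 3.3.* In case (a), let $\lambda=n_-$ and let $u_\circ$ be the mean of the negatives. In case (b), let $u_\circ=\bar u$. We claim that
$$
\tilde\Psi\le\Psi+\lambda\{C-\delta(u_\circ)_+\},\qquad
\Psi\le Cn-\sum_{\mathcal P}(\delta_i)_- . \tag{S3}
$$
Both follow from the elementary bounds
$$
-\sigma(\eta)\delta\le C-\delta_+,\qquad s(\eta)\delta\le C-\delta_-,\qquad \sigma'(\eta)|\delta|\le C.
$$
In case (a) we also use $\sum_{\mathcal N}(\delta_i)_+\ge n_-\delta(u_\circ)_+$. By the third bound, the change in the last sum of $L^{\rm SS}$ contributes at most $C(nb_0+n_-)\le Cn_-$.

Fix $\gamma>0$. There is $\rho>0$ such that $\operatorname{dist}(u_\circ,\partial S)\ge\rho$ with probability at least $1-\gamma$ for large $n$. In case (b), or if $n_-\to\infty$, this holds because $u_\circ$ converges in probability to an interior point of $S$. If $P(\partial S)=0$, we use concavity of the distance to $\partial S$ on $S$. Failure then forces at least half of the negatives to lie within $2\rho$ of $\partial S$. By Markov's inequality, this has probability at most $CP\{\operatorname{dist}(u,\partial S)\le2\rho\}$, which tends to zero with $\rho$.

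On this event, $\min_S\delta\le\delta(u_\circ)-\rho\|\nabla\delta\|$. Also $\|\Delta\|\le C(|\delta(u_\circ)|+\|\nabla\delta\|)$. Hence, for some $c_\rho>0$, every $\Delta$ satisfies
$$
\delta(u_\circ)\ge c_\rho\|\Delta\|\qquad\text{or}\qquad\min_S\delta\le-c_\rho\|\Delta\| .
$$

In the first case, outside an event of probability $C/R$, Lemma 2 and (S3) give
$$
\tilde\Psi\le\|\Delta\|^{1/2}+\lambda(C-c_\rho\|\Delta\|)\qquad\text{for }\|\Delta\|\ge R.
$$

For the second case, note that $\int\delta_-q\,dP$ is continuous and positive on the compact set of unit vectors with $\min_S\delta\le-c_\rho$. The uniform law of large numbers and (S3) then give $\tilde\Psi\le Cn-cn\|\Delta\|$ for all $\Delta$ in this case, with probability tending to one.

For large $R$, both cases yield $\tilde\Psi\le-c\|\Delta\|$ on $\|\Delta\|\ge R$, with probability at least $1-2\gamma-o(1)$. So $\tilde L$ has no stationary point there and tends to $-\infty$ as $\|\Delta\|\to\infty$. Lemma 1 handles $\|\Delta\|\le R$, and $\gamma$ was arbitrary.

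Finally, $\nabla\tilde L(\beta^*)=O_p(n^{1/2})$ gives the first rate. The gradient of the anchor is bounded, so strong concavity gives $\tilde\beta-\hat\beta=O_p(1/n)$ in case (b). ∎

### S.3 The Radial Derivative on Caps

Assume Conditions 1 and 2 in Sections S.3–S.5. Let $|\cdot|$ denote volume, normalized so that $|S|=1$. A *cap* is an intersection of $S$ with a closed half-space that has positive volume. In particular, $S$ is a cap. Let $S(t)$ be the union of all caps of volume at most $t$. We use two published results, both trivial for $d=1$.

- **(G1)** $V_n\asymp n|S(1/n)|$ (Efron, 1965; Bárány and Larman, 1988).
- **(G2)** For $t\le(2d)^{-2d}$ there is a family of at most $C|S(t)|/t$ caps, each of volume at most $Ct$, such that every cap of volume at most $t$ lies in one of them. Moreover, $|S(\gamma t)|\le C\gamma^d|S(t)|$ for $\gamma\ge1$. This is the economic cap covering theorem of Bárány and Larman, in the form given by Bárány and Reitzner (2010, Theorem 2.5, (2.2) and Claim 2.6).

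Put $t_j=2^j/n$ for $0\le j\le J=\lceil\log_2n\rceil$. Let $\mathcal D_j$ be the family in (G2) for $t=t_j$, or $\{S\}$ if $t_j>(2d)^{-2d}$. Then
$$
\#\mathcal D_j\le C2^{jd}V_n . \tag{S4}
$$

For an affine function $f$ and a cap $D$, write $\|f\|_D=\max_D|f|$. Shrinking $D$ by the factor $1/4$ toward a point where this maximum is attained shows that
$$
\bigl|\{u\in D:|f(u)|\ge\|f\|_D/2\}\bigr|\ge4^{-d}|D| . \tag{S5}
$$

By John's theorem there are affine coordinates in which $D$ contains the unit ball and lies in the concentric ball of radius $d$. Let $|u|_D$ be the Euclidean norm in these coordinates, and put
$$
F_D(u)=e^{-|u|_D/(4d)},\qquad Y_D=\sum_{i=1}^nF_D(u_i).
$$
Since $0\le F_D\le1$ and $\int F_D\,dP\le C|D|$,
$$
\mathbb Ee^{Y_D}\le e^{Cn|D|}. \tag{S6}
$$

To each parameter we attach a cap and a scale:
$$
\underline\delta=(\min_S\delta)_+,\qquad H(\Delta)=\{u\in S:\delta(u)\le\underline\delta+1\},\qquad a(\Delta)=(1+\underline\delta)e^{-\underline\delta}\le1 .
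$$
Let $\Theta_D=\{\Delta:H(\Delta)\subset D\}$. This set is closed under multiplication by scalars larger than one. For $\Delta\in\Theta_D$,
$$
(1+\delta_+)e^{-\delta_+}\le C\,a(\Delta)F_D\quad\text{on }S. \tag{S7}
$$
To prove (S7), take $u\in S\setminus D$ and join it to a minimizer of $\delta$. Along this segment $\delta$ reaches $\underline\delta+1$ inside $D$, after a distance of at most $2d$. Its slope is therefore at least $1/(2d)$, and $\delta(u)-\underline\delta\ge|u|_D/(2d)$. Consequently $v=\delta_+-\underline\delta$ is nonnegative and at least $|u|_D/(2d)-1/2$ everywhere on $S$. The left side of (S7) is at most $a(\Delta)(1+v)e^{-v}\le2a(\Delta)e^{-v/2}$, as required.

**Lemma 3.** *Let $j\ge1$ and $D\in\mathcal D_j$. With probability at least $1-Ce^{-c2^j}$,*
$$
\Psi(\Delta)\le-c\,a(\Delta)2^j
$$
*for all $\Delta\in\Theta_D$ with $\|\delta\|_S\ge1$ and $|H(\Delta)|\ge t_j/2$.*

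*Proof. Step 1: truncation and mean.* For a large constant $A$, put
$$
\phi_0(\alpha,t)=\ell_0'(\alpha+t)\,t,\qquad \phi_1(\alpha,t)=s(\alpha+t)\max(t,-A).
$$
Then $\Psi\le\sum_i\phi_{z_i}(\eta_i^*,\delta_i)$. For $|\alpha|\le\|\eta^*\|_S$,
$$
|\phi_z|+|\partial_\alpha\phi_z|\le C(1+t_+)e^{-t_+},\qquad |\partial_t\phi_z|\le C(1+|t|)e^{-|t|}, \tag{S8}
$$
where the second bound holds for $t\ne-A$. Moreover,
$$
\phi_0+b\sigma(\alpha)\phi_1=b\,s(\alpha+t)\{\sigma(\alpha)\max(t,-A)-\sigma(\alpha+t)t\}
\le-c\min(t^2,1)(1+t_+)e^{-t_+}.
$$
For $t\ge-A$ this follows from $s(\alpha+t)\asymp e^{-t_+}$ and $|\sigma(\alpha+t)-\sigma(\alpha)|\ge c\min(|t|,1)$. For $t<-A$ it follows from $\sigma(\alpha+t)|t|\le e^\alpha\le A\sigma(\alpha)/2$.

If $\|\delta\|_S\ge1$, then $\|\delta\|_{H(\Delta)}\ge1$, because either $H(\Delta)=S$ or $\delta$ attains the value $\underline\delta+1$. On $H(\Delta)$ we also have $(1+\delta_+)e^{-\delta_+}\ge a(\Delta)/e$. By (S1) and (S5), for each $\Delta$ in the lemma,
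$$
\mathbb E\sum_if_{z_i}(u_i)\le-c2^j,\qquad\text{where } f_z=\phi_z(\eta^*,\delta)/a(\Delta). \tag{S9}
$$

*Step 2: uniformity.* Fix $\tau>0$. We construct at most $C_\tau$ pairs $(g_0,g_1)$ with $|g_z|\le C_\tau F_D$ such that every $\Delta\in\Theta_D$ has a pair satisfying
$$
g_z\ge f_z,\qquad \int(g_z-f_z)\,dP\le\tau|D| .
$$
Work in the coordinates of $D$, and divide $[-T,T]^d$ into cubes of side $h$. Outside $[-T,T]^d$, take $g_z=CF_D$. This dominates $|f_z|$ by (S7) and (S8), and the error there is at most $\tau|D|/2$ for large $T$. On the intersection of $S$ with a small cube, take the supremum of $f_z$, rounded up to a multiple of $h$. The number of resulting pairs is bounded in terms of $T$ and $h$.

It remains to bound the oscillation of $f_z$ on the small cubes. The function $\eta^*$ is bounded on the unit ball, so its gradient is bounded in these coordinates. Its variation contributes at most $Ch$. The variation of $\delta$ contributes at most the integral of
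$$
C(1+|t|)e^{-|t|}\,\mathbf 1\{t\ge\min_S\delta\}/a(\Delta)
$$
over the values that $\delta$ takes on the cube. This function has integral at most $C$ over $\mathbb R$. If $\delta$ is not constant, the cubes meeting any one of its level sets have total Lebesgue measure at most $CT^{d-1}h$. By Fubini's theorem, the error inside $[-T,T]^d$ is at most $CT^dh|D|$. Taking $h$ small completes the construction.

Choose $\tau$ so small that every pair attached to a $\Delta$ in the lemma still satisfies (S9), with $c/2$ in place of $c$. The sum $\sum_ig_{z_i}(u_i)$ has bounded independent terms and variance at most $C2^j$. Bernstein's inequality and a union bound over the pairs finish the proof. ∎

### S.4 Upper Bound in Theorem 3.1

We need two deterministic facts. First, any pairwise $\varepsilon$-separated subset of $\beta^*+\Theta_D$ has size at most
$$
C(1+Y_D/\varepsilon)^C. \tag{S10}
$$
Indeed, $\ell_1$ is concave and $\ell_0$ is monotone. On the segment from $\beta$ to $\beta'$ we therefore have
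$$
L\ge\min\{L(\beta),L(\beta')\}-\sum_{\mathcal U}|\ell_0(\eta_i)-\ell_0(\eta_i')| .
$$
For separated points the last sum is at least $\varepsilon$. The functions $\ell_0\circ\eta$ are monotone transforms of affine functions, so they form a VC-subgraph class with index bounded in terms of $d$. On $\Theta_D$ they have envelope $F=CF_D$, by (S7). For any probability measure and any $0<\tau<1$, such a class is covered by $C\tau^{-C}$ balls in $L^1$ of radius $\tau\|F\|_1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Applying this to the empirical measure of $\mathcal U$ gives (S10).

Second, there is a constant $C_*$ such that, if $0\le\theta\le1$ and $\theta\Delta\in\Theta_D$, then
$$
L(\beta^*+\theta\Delta)\ge L(\beta^*+\Delta)-C_*Y_D . \tag{S11}
$$
In passing from $\Delta$ to $\theta\Delta$, an unlabeled term loses at most $\ell_0(\eta_i)\le Ce^{-(\delta_i)_+}$. A positive term loses nothing if $\delta_i\le0$, and otherwise at most $-\ell_1(\eta_i^*+\theta\delta_i)\le Ce^{-\theta\delta_i}$. Both $\Delta$ and $\theta\Delta$ lie in $\Theta_D$, so (S7) gives (S11).

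Fix $R_0>r_0$ such that $\|\Delta\|\ge R_0$ implies $\|\delta\|_S\ge1$. For $D\in\mathcal D_j$, call the pair $(j,D)$ *bad* if $j=0$ or if the conclusion of Lemma 3 fails. Call $(J,S)$ bad also if the event of Lemma 1 fails for $L$ and $R_0$. Each pair is bad with probability at most $Ce^{-c2^j}$. Call a bad pair *active* if $C_*Y_D\ge\varepsilon$.

**Claim.** *All $\beta$ whose $\Delta$ lies in no active $\Theta_D$ can be joined to one common point by paths on which $L>L(\beta)-\varepsilon$.*

If $(J,S)$ is active, there is no such $\beta$. If it is bad but not active, the segments to $\beta^*$ serve, by (S11). Otherwise the event of Lemma 1 holds, and the common point will be $\hat\beta$.

Suppose that some $\theta\in[0,1]$ has $\|\theta\Delta\|\ge r_0$ and $\Psi(\theta\Delta)\ge0$. Let $\theta_1$ be the smallest such value. Then $\|\theta_1\Delta\|>R_0$. Choose the least $j$ with $|H(\theta_1\Delta)|\le t_j$, and choose $D\in\mathcal D_j$ containing $H(\theta_1\Delta)$. The pair $(j,D)$ is bad. Since $\Delta\in\Theta_D$, it is not active. By (S11), $L$ stays above $L(\beta)-\varepsilon$ for $\theta_1\le\theta\le1$. If no such $\theta$ exists, put $\theta_1=1$.

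As $\theta$ decreases from $\theta_1$, $L$ increases until the path enters the ball $\|\Delta\|\le r_0$. By concavity, it does not decrease along the segment from there to $\hat\beta$. This proves the claim.

Two points covered by the claim are not $\varepsilon$-separated. Hence, by (S10),
$$
N_n(\varepsilon)\le C\sum_{j=0}^J\sum_{D\in\mathcal D_j}\mathbf 1\{(j,D)\text{ active}\}(1+Y_D/\varepsilon)^C .
$$
For $0<\gamma\le1$, each summand is at most
$$
C_\gamma(1+\varepsilon^{-C})\,e^{-\gamma\varepsilon/(4C_*)}\,\mathbf 1\{(j,D)\text{ bad}\}\,e^{\gamma Y_D/2}.
$$
By the Cauchy–Schwarz and Jensen inequalities and (S6), the product of the last two factors has expectation at most $C\exp\{(C\gamma-c)2^j\}$. Take $\gamma$ small and sum using (S4). ∎

### S.5 Lower Bound in Theorem 3.1 and Proof of Theorem 3.2

For a cap $D\ne S$, let $\zeta=\zeta_D$ be the affine function with $\min_S\zeta=0$ and $D=\{u\in S:\zeta\le1\}$. Put $D^t=\{u\in S:\zeta\le t\}$. If $u_0\in S$ and $\zeta(u_0)=0$, convexity gives $D^t\subset u_0+t(D-u_0)$ for $t\ge1$. Consequently, for $t\ge1$, affine $f$ and $u\in S$,
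$$
|D^t|\le t^d|D|,\qquad |f(u)|\le\{1+2\zeta(u)\}\|f\|_D . \tag{S12}
$$
For $r\le1/4$, let $B_D=\{\zeta+f:\|f\|_D\le r\}$. By (S12), every $\eta\in B_D$ satisfies
$$
\eta\ge\zeta/2-1/4\quad\text{on }S. \tag{S13}
$$

**Lemma 4.** *There are positive constants $r\le1/4$, $\Lambda\ge3$, $k_0\ge1$, $\kappa$, $C_1$ and $c$ with the following property. If $|D|=k/n$ and $k_0\le k\le cn$, there are events $E_D$ and $E_D'$ such that $E_D$ depends only on the observations in $D^\Lambda$, and*
$$
\Pr(E_D)\ge e^{-C_1k},\qquad \Pr(E_D'\text{ fails})\le e^{-(C_1+1)k}.
$$
*On $E_D\cap E_D'$, for every $\eta\in B_D$ and every affine $g$,*
$$
\nabla^2L(\eta)[g,g]\le-\kappa k\|g\|_D^2,\qquad
|\nabla L(\zeta)[g]|\le\tfrac18\kappa kr\|g\|_D,\qquad L(\eta)\le C_1k .
$$

*Proof.* The functions $\ell_z$ and their first three derivatives are bounded in absolute value by $Ce^{-t}$. Measure derivatives in the parameter using the norm $\|\cdot\|_D$. By (S12) and (S13), on $B_D$ the $i$th term of $L$ and its first three derivatives are bounded by $Ce^{-\zeta(u_i)/4}$.

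Split $L$ and $\sum_ie^{-\zeta(u_i)/4}$ according to whether $u_i\in D^\Lambda$. Call the parts $L^{\rm in},L^{\rm out}$ and $Y^{\rm in},Y^{\rm out}$. By (S12), $\int e^{-\zeta/4}dP\le Ck/n$. Until $\Lambda$ is chosen, the constants below do not depend on it.

We change the law of the positives so that $\zeta$ becomes the true predictor on $D^\Lambda$. Under $\mathbb Q$, give them $P$-density $\sigma(\zeta)/\pi_1$ on $D^\Lambda$, and a normalizing multiple of $q/\pi_1$ elsewhere. The unlabeled sample is unchanged. When $\Lambda^dk/n$ is small, the multiple is $1+O(\Lambda^dk/n)$. The likelihood ratio of one positive then has second moment at most $1+C\Lambda^dk/n$. By Cauchy–Schwarz, every event $E$ satisfies
$$
\Pr(E)\ge\mathbb Q(E)^2e^{-C\Lambda^dk}.
$$

By (S1), $\ell_0'+b\sigma\ell_1'=0$, and differentiation gives $\ell_0''+b\sigma\ell_1''=-b\sigma's$. Hence $\nabla L^{\rm in}(\zeta)$ has mean zero under $\mathbb Q$. By (S5), for some $\kappa>0$,
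$$
\mathbb E_{\mathbb Q}\nabla^2L^{\rm in}(\zeta)[g,g]=-n_U\int_{D^\Lambda}b\,\sigma'(\zeta)s(\zeta)g^2\,dP\le-4\kappa k\|g\|_D^2 .
$$
Any norm in dimension $d+1$ is within a constant factor of a Euclidean norm. So the centered gradient and Hessian have mean squared norm at most $Ck$ under $\mathbb Q$. Also $\mathbb E_{\mathbb Q}Y^{\rm in}\le Ck$.

For $\tau>0$, let $E_D$ be the event that $Y^{\rm in}\le C_2k$ and that, for all affine $g$,
$$
\nabla^2L^{\rm in}(\zeta)[g,g]\le-3\kappa k\|g\|_D^2,\qquad|\nabla L^{\rm in}(\zeta)[g]|\le\tau k\|g\|_D .
$$
For a large constant $C_2$ and $k\ge k_0(\tau)$, the inequalities of Markov and Chebyshev give $\mathbb Q(E_D)\ge1/2$. Thus $\Pr(E_D)\ge e^{-C_1k}$ with $C_1=C\Lambda^d$.

Let $E_D'=\{Y^{\rm out}\le\tau k\}$. On $E_D\cap E_D'$, the Hessian on $B_D$ is at most $(-3\kappa+CC_2r+C\tau)k\|g\|_D^2$. The gradient at $\zeta$ has norm at most $C\tau k$, and $L\le Ck$ on $B_D$. Choosing first $r$ and then $\tau$ small gives the three asserted inequalities.

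Finally, $e^{\Lambda/4}Y^{\rm out}$ is a sum of independent variables in $[0,1]$. By (S12), its mean is at most $C\Lambda^dk$. The exponential Markov inequality gives
$$
\Pr(E_D'\text{ fails})\le\exp\{(C\Lambda^d-\tau e^{\Lambda/4})k\}.
$$
This is at most $e^{-(C_1+1)k}$ for large $\Lambda$. Choose $c$ last, so that $\Lambda^dk/n$ is small. ∎

Say that $D$ *succeeds* if $E_D\cap E_D'$ occurs. Taylor's formula then gives $L\le L(\zeta)-\kappa kr^2/4$ on the boundary of $B_D$. So $B_D$ contains an interior maximizer with negative definite Hessian, and every path from it that leaves $B_D$ loses at least $\kappa kr^2/4$.

*Proof of the lower bound in Theorem 3.1.* The function $\ell_0+b\sigma(\alpha)\ell_1$ has derivative $b\{\sigma(\alpha)-\sigma\}s$. This derivative is negative on $(\alpha,\infty)$, and the function vanishes at $+\infty$. Hence, for bounded $\alpha$,
$$
\ell_0(\alpha)+b\sigma(\alpha)\ell_1(\alpha)\ge c. \tag{S14}
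$$
By (S1) and Hoeffding's inequality, for some $c_*>0$ the event $E_*=\{L(\beta^*)\ge c_*n\}$ fails with probability at most $e^{-cn}$.

Take $k=C(1+\varepsilon)$ so that $k\ge k_0$ and $\kappa kr^2/4\ge\varepsilon$. If $\varepsilon\le cn$ with $c$ small and $n$ is large, then $C_1k<c_*n$ and
$$
\Pr(E_D\cap E_D'\cap E_*)\ge e^{-C_1k}/2 .
$$

If $B_D$ and $B_{D'}$ share a point $\eta$, then $\zeta_D/2-1/4\le\eta\le5/4$ on $D'$. Thus $D'\subset D^3$. Choose caps of volume $k/n$ successively, each containing a point of $S(k/n)$ outside the sets $D^3$ of the earlier caps. By (S12) and (G1), this produces at least
$$
\frac{|S(k/n)|}{3^dk/n}\ge\frac{cV_n}{k}
$$
caps with disjoint sets $B_D$.

On $E_*$, the point $\beta^*$ has higher likelihood than every point of a successful $B_D$. So $\beta^*$ and the maximizers of the successful caps are pairwise $\varepsilon$-separated. Taking expectations gives the lower bound. The bound on $P\{\eta\le t\}$ follows from (S12) and (S13). ∎

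*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.1 and Markov's inequality.

Under Condition 3, comparison with inner and outer tangent balls shows that a cap of small volume $t$ has width of order $t^{2/(d+1)}$ and diameter of order $t^{1/(d+1)}$. For $k_0\le k\le\log n$, there are therefore $T\asymp(n/k)^{(d-1)/(d+1)}$ caps of volume $k/n$ whose sets $D^\Lambda$ are disjoint. Their sets $B_D$ are disjoint as well, since $\Lambda\ge3$.

Let $X$ count the events $E_D$ that occur, so that $\mathbb EX\ge Te^{-C_1k}$. Resampling one observation changes $X$ by at most two, and changes it at all with probability at most $CTk/n$. The Efron–Stein inequality gives $\operatorname{Var}X\le CTk$. Apply Chebyshev's inequality to $X$, and Markov's inequality to the number of failures of $E_D'$. We obtain
$$
\Pr\{\text{fewer than }Te^{-C_1k}/4\text{ caps succeed}\}\le Cke^{2C_1k}/T+4e^{-k}. \tag{S15}
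$$
On $E_*$, the number of successes is at most $N_n(\kappa kr^2/4)$. Taking $k$ to be an arbitrarily large constant proves the assertion for fixed $\varepsilon$. Taking $k$ to be a small multiple of $\log n$ gives $N_n(c\log n)\ge n^c$ with probability tending to one. ∎

### S.6 Proofs for Section 4

*Proof of Theorem 4.1. Existence of maxima.* Take $k$ in (S15) to be a small multiple of $\log n$. With probability tending to one, at least $n^c$ caps succeed. Their widths have order $1/\rho_n$, so $\|\zeta_D\|_S\le C\rho_n$. By (S12), each $B_D$ lies in the ball $\|\beta\|\le C\rho_n$. This proves the second assertion of (i).

The anchor term is concave. Its derivative in direction $g$ has absolute value at most $\lambda|g(\bar u)|\le C\lambda\rho_n\|g\|_D$. If $\lambda\le c\lambda_n^*$, this is at most $\kappa kr\|g\|_D/8$. Taylor's formula then gives $L_\lambda\le L_\lambda(\zeta)-\kappa kr^2/4$ on the boundary of each successful $B_D$. Since $L_\lambda$ is strictly concave on $B_D$, this proves (ii).

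*Absence of other stationary points.* Let $j_*$ be the least index with $2^{j_*}\ge C_3\log n$, where $C_3$ is large. By (S4), (S6), Lemmas 1 and 3, and the law of large numbers, the following hold with probability tending to one:

- no pair with $j>j_*$ is bad;
- $Y_D\le C\log n$ for all $D\in\mathcal D_{j_*}$;
- $\operatorname{dist}(\bar u,\partial S)\ge c$;
- $L_\lambda$ has exactly one stationary point with $\|\Delta\|\le R_0$.

Let $\|\Delta\|>R_0$ and $0\le\lambda=o(n)$.

Suppose first that $|H(\Delta)|>t_{j_*}$. Lemma 3 gives $\Psi\le-c\,a(\Delta)n|H(\Delta)|<0$. The anchor contributes $-\lambda\sigma(\eta(\bar u))\delta(\bar u)$, which is nonpositive unless $\delta(\bar u)<0$. In that case it is at most $C\lambda$. Moreover $a(\Delta)=1$, and $H(\Delta)$ contains a half-ball of fixed radius centered at $\bar u$, so $\Psi\le-cn$. Thus $\tilde\Psi<0$ in either case.

Suppose next that $|H(\Delta)|\le t_{j_*}$. Then $\Delta\in\Theta_D$ for some $D\in\mathcal D_{j_*}$. By (S7) and (S8), both $L$ and $\Psi$ are at most $CY_D\le C\log n$. The cap $H(\Delta)$ has width at most $C/\rho_n$, and $\delta$ rises by at least one across it. Hence $\|\nabla\delta\|\ge c\rho_n$. With $\lambda=0$, this completes (i).

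In this second case, $\delta$ is positive on the bounding hyperplane of $H(\Delta)$, and $\bar u$ lies beyond that hyperplane at distance at least $c$. Hence $\delta(\bar u)\ge c\rho_n$. By (S3),
$$
\tilde\Psi\le C\log n+\lambda(C-c\rho_n).
$$
This is negative once $\lambda$ is a large enough multiple of $\lambda_n^*$, which proves (iii). ∎

*Proof of Theorem 4.2.* By Theorem 3.3, $\tilde\beta$ and all $\tilde\beta_{-l}$ equal $\beta^*+O_p(n^{-1/2})$. With probability arbitrarily close to one, all $\beta_l(w)$ lie in a fixed ball. Put $\mu(\beta)=n^{-1}\mathbb E\nabla L(\beta)$. On that ball, (S2) gives $\Delta^\top\mu\le-c\|\Delta\|^2$ and $\|\mu\|\le C\|\Delta\|$. The inequalities of Hoeffding and Morrey give, uniformly on the ball,
$$
\nabla L_{[l]}(\beta)=(n/K)\{\mu(\beta)+O_p(n^{-1/2})\}.
$$
The direction from $w$ toward $(1,0,\dots,0)$ is feasible. Stationarity therefore implies
$$
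\sum_l\{\tilde\beta_{-l}-\beta_l(w)\}^\top\nabla L_{[l]}(\beta_l(w))\le0 .
$$
With $T^2=\sum_l\|\beta_l(w)-\beta^*\|^2$, this yields $cT^2\le O_p(n^{-1/2})T+O_p(n^{-1})$ uniformly in stationary $w$. So $T=O_p(n^{-1/2})$. The final estimator differs from $\beta_1(w)$ by $w_0(\tilde\beta-\tilde\beta_{-1})=O_p(n^{-1/2})$. ∎
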